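# On Norm Convergence without Regularity for a Class of Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen, An, Huong, and Luan proved that the optimal value function of a generalized polyhedral convex program has an exact subdifferential formula without any regularity condition. We ask for which constraints regularity is also unnecessary for norm convergence of algorithms in Hilbert spaces. The constraints considered consist of arbitrary continuous linear equations and a convex condition, definable in an o-minimal structure, on finitely many linear functionals. We prove that alternating projections converge in norm for all consistent problems of this kind if and only if the structure is polynomially bounded. Thus finitely many second-order cone constraints and linear matrix inequalities never destroy norm convergence, while one exponential cone constraint can. The positive part follows from an inequality that does not depend on the algorithm. It also gives norm convergence of proximal gradient methods and their accelerated versions, including FISTA for generalized polyhedral quadratic programs, and a criterion for a subgradient of the optimal value function to come from a multiplier.

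## 1 Introduction

Norm convergence of projection methods is a classical subject. By the theorems of von Neumann and Halperin (see [17]), cyclic projections onto closed subspaces of a Hilbert space converge in norm. Sakai [23] extended this to quasi-periodic orders by bounding the squared displacement by a multiple of the sum of the squared steps. Kirchheim, Kopecká, and Müller [19] obtained such a bound for arbitrary orders in finite dimensions. For general convex data, norm convergence fails, as Baillon [4] showed for subgradient flows and Hundal [18] for alternating projections. It can be recovered under regularity or compactness assumptions [6], or under symmetry [13].

The situation for accelerated methods is similar. The iterates of FISTA [9] converge weakly, by recent results of Boţ, Fadili, and Nguyen and of Jang and Ryu (see [7]), but they need not converge in norm [25]. Bartz et al. [5] proved norm convergence for a convex quadratic objective under affine equality constraints.

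In finite dimensions, semialgebraic structure often replaces regularity; see, e.g., [12]. In Hilbert spaces, the related Kurdyka–Łojasiewicz inequality gives convergence by forcing trajectories to have finite length [10]. That approach is unavailable once arbitrary linear equations are allowed, because alternating projections between two closed subspaces can have infinite length [8, Example 4.1].

Regularity conditions are also customary in differential stability. Continuing [2], Yen, An, Huong, and Luan [24] showed that they can be dropped for *generalized polyhedral* data, which are described by a closed affine subspace and finitely many linear inequalities [11]. An example in [24], built on two subspaces with a nonclosed sum, shows that such problems can be irregular: a subgradient of the optimal value function need not come from any multiplier.

The aim of this paper is to determine which finite-dimensional conditions can be combined with an arbitrary closed affine subspace without losing norm convergence. Theorem 6.2 gives a complete answer in terms of o-minimal structures. All semialgebraic conditions are admissible, and the exponential cone is not.

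The main tool is Theorem 4.1. Let $F(x)=\|Sx-b\|^2+g(\Lambda x)$, where $S$ is a bounded operator, $\Lambda$ is a bounded operator into $\mathbb R^m$, and $g\ge0$ is, for instance, semialgebraic. If
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\tau_nF(z)+\varepsilon_n\quad\text{for all } z,$$
then
$$\|x_N-x_0\|^2\le\kappa\sum_{n<N}\big(\tau_nF(x_n)+\varepsilon_n\big),$$
where $\kappa$ depends only on $g$. This nonlinear counterpart of Sakai's inequality is derived from a stability property of finite-dimensional optimal value functions.

Section 2 fixes the terminology and states two questions. Section 3 proves the stability property, and Section 4 the inequality. Sections 5 and 6 answer the first question, Section 7 answers the second, and Section 8 concludes.

## 2 Basic Definitions and Preliminaries

Hilbert spaces are real and linear operators are bounded. For a nonempty closed convex set $\Omega$, we write $\Pi_\Omega$, $\delta(\cdot;\Omega)$, and $N(\cdot;\Omega)$ for the metric projection, the indicator function, and the normal cone.

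An *ellipsoid* in $\mathbb R^d$ is the image of the closed unit ball under a $d\times d$ matrix, possibly singular. If $T$ is a linear operator from a Hilbert space to $\mathbb R^d$, then the image of the closed unit ball under $T$ is the ellipsoid given by $(TT^*)^{1/2}$.

An *o-minimal structure* $\mathcal S$ consists of Boolean algebras of subsets of $\mathbb R^d$, $d\ge1$, whose members are called *definable*. They must contain the semialgebraic sets and be stable under products and coordinate projections, and every definable subset of $\mathbb R$ must be a finite union of points and intervals. An extended-real-valued function is definable if its epigraph is. A family of sets or functions is definable if it is so jointly in the variable and a finite-dimensional parameter. Sets described by first-order formulas in definable data are definable; in particular, so are infima and subdifferentials.

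The structure is *polynomially bounded* if every definable real function of one variable has at most polynomial growth at $+\infty$. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and all real powers [15].

**Theorem 2.1** (See [15] and [22]) *In every o-minimal structure the following hold.*

(a) *The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.*

(b) *If the structure is not polynomially bounded, then the exponential function is definable.*

Fix $\mathcal S$ and a Hilbert space $H$.

**Definition 2.1** Let $L\subset H$ be a closed affine subspace and $\Lambda:H\to\mathbb R^m$ a linear operator. A *generalized definable convex set* is a set
$$\Omega=\{x\in L\mid \Lambda x\in Q\},$$
where $Q\subset\mathbb R^m$ is closed, convex, and definable. A *generalized definable convex function* is a proper function
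$$\Phi(x)=q(x)+g(\Lambda x)+\delta(x;L),\tag{1}$$
where $q$ is a continuous convex quadratic function and $g$ is proper, lower semicontinuous, convex, and definable.

Polyhedral $Q$ gives the generalized polyhedral convex sets. Polyhedral $g$ and $q=0$ give the proper generalized polyhedral convex functions [21, Theorem 3.2]. Semialgebraic $Q$ allows second-order cone constraints and linear matrix inequalities on $\Lambda x$.

A *residual function* is a function of the form
$$F(x)=\|Sx-b\|^2+g(\Lambda x),\tag{2}$$
where $S$ is a linear operator from $H$ to a Hilbert space containing $b$, $\Lambda:H\to\mathbb R^m$ is linear, $m\geq1$, and $g:\mathbb R^m\to[0,+\infty]$ is definable.

**Proposition 2.1**

(a) *If $\Omega_1,\dots,\Omega_r$ are nonempty generalized definable convex sets, then $\sum_i\operatorname{dist}(\cdot,\Omega_i)^2$ is a residual function.*

(b) *Let $\bar x$ minimize the function (1). On the Hilbert space $L-\bar x$ one has $\Phi(\bar x+x)-\Phi(\bar x)=\|Sx\|^2+\psi(x)$, where $\psi$ is convex and $\psi\ge0=\psi(0)$. This is a residual function, and $\psi$ is polyhedral if $g$ is.*

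(c) *The subdifferential of the function (1) at any point is a generalized definable convex set.*

*Proof.* Let $L_0$ be the linear subspace parallel to $L$, let $L_1=L_0\cap\ker\Lambda$, and let $U=L_0\cap L_1^\perp$. Then $U$ is finite-dimensional and $H=L_0^\perp\oplus U\oplus L_1$.

(a) For $c\in\Omega$, put $Q'=\{u\in U\mid\Lambda(c+u)\in Q\}$. Then $\Omega=c+Q'+L_1$, so
$$\operatorname{dist}(x,\Omega)^2=\|\Pi_{L_0^\perp}(x-c)\|^2+\operatorname{dist}(\Pi_U(x-c),Q')^2.$$
This has the form (2), and that form is preserved by finite sums.

(b) Write $q(\bar x+x)=q(\bar x)+\langle c,x\rangle+\|Sx\|^2$, and put $\psi(x)=\langle c,x\rangle+g(\Lambda\bar x+\Lambda x)-g(\Lambda\bar x)$. For $x\in L_0$ and $0<t<1$, convexity and minimality give $\psi(x)\ge\psi(tx)/t\ge-t\|Sx\|^2$. Hence $\psi=\max\{\psi,0\}$, which is a nonnegative definable function of $(\langle c,x\rangle,\Lambda x)$.

(c) For $x\in\operatorname{dom}\Phi$, one has $\partial\Phi(x)=\nabla q(x)+L_0^\perp+\partial g_0(0)$, where $g_0(u)=g(\Lambda x+\Lambda u)$ for $u\in U$. The set $\partial g_0(0)\subset U$ is closed, convex, and definable. $\square$

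We also need a standard inequality.

**Proposition 2.2** (See [9, 14]) *Let $\Phi=f+h$, where $f$ is convex with a $(1/\gamma)$-Lipschitz gradient and $h$ is proper, lower semicontinuous, and convex. Put $Ty=\operatorname{prox}_{\gamma h}(y-\gamma\nabla f(y))$. Then*
$$\|Ty-z\|^2+2\gamma\Phi(Ty)\le\|y-z\|^2+2\gamma\Phi(z)\quad\forall y,z\in H.\tag{3}$$

Now let $X,Y$ be Hilbert spaces, $\varphi$ a proper convex function on $X\times Y$, and $G:X\rightrightarrows Y$ a map with convex graph. Put
$$\mu(x)=\inf\{\varphi(x,y)\mid y\in G(x)\}.$$
Suppose that $\mu(\bar x)$ is finite and attained at $\bar y$. Define
$$\Sigma=\partial\varphi(\bar x,\bar y)+N((\bar x,\bar y);\operatorname{gph}G),$$
$$A_0=\{x^*\mid(x^*,0)\in\Sigma\},\qquad B=\{x^*\mid(x^*,0)\in\overline\Sigma\}.$$
One always has $A_0\subset B\subset\partial\mu(\bar x)$. The set $A_0$ consists of the subgradients that come from multipliers.

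**Theorem 2.2** (See [24, Theorems 3.2 and 4.1]) *If $\varphi$ and $G$ are generalized polyhedral convex, then $\partial\mu(\bar x)=B$. It may happen that $\overline{A_0}\ne B$.*

This result suggests two questions.

**Question 1.** *For which structures $\mathcal S$ do the standard methods converge in norm on generalized definable convex problems, with no regularity assumption?*

**Question 2.** *Can such a method distinguish $A_0$ from $B\setminus A_0$ and produce a multiplier as a norm limit?*

In Sections 3–5 and 7, the structure $\mathcal S$ is polynomially bounded.

## 3 A Stability Property of Optimal Value Functions

We show that a definable optimal value can rise appreciably only a bounded number of times along a rapidly shrinking sequence of ellipsoids. It is essential that the bound $N$ below does not depend on $\varepsilon$.

**Lemma 3.1** *Let $f_\alpha:[0,\infty)\to[0,1]$ be a definable family of nonincreasing functions. There is an integer $N$ with the following property. For every $\varepsilon>0$ there is $K\ge2$ such that no $\alpha$ and $t_1,\dots,t_N\geq 0$ satisfy*
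$$t_i\ge Kt_{i+1},\qquad f_\alpha(t_{i+1})\ge f_\alpha(t_i)+\varepsilon\qquad(1\le i<N).$$

*Proof.* For $0<\eta<1$, put
$$J(\alpha,\eta)=\{t>0\mid f_\alpha(t/2)-f_\alpha(t)>\eta\}.$$
By Theorem 2.1(a), these sets have at most $N_0$ components, for some $N_0$. Let $0<t'\le t''$. Summing $f_\alpha(t/2)-f_\alpha(t)$ over the points $t=2^{-i}t''$ of $[t',t'']$ gives two implications:

- If $[t',t'']\subset J(\alpha,\eta)$, then $t''/t'<2^{1/\eta}$.
- If $[t',t'']\cap J(\alpha,\eta)=\emptyset$, then $f_\alpha(t')-f_\alpha(t'')\le\eta(1+\log_2(t''/t'))$.

Fix $\varepsilon>0$. Call $(\alpha,t',t'')$ *$\eta$-slow* if $[t',t'']$ misses $J(\alpha,\eta)$ and $f_\alpha(t')-f_\alpha(t'')\ge\varepsilon$. Suppose that such triples exist for every $\eta$. Then the infimum of $t''/t'$ over them is a finite definable function of $1/\eta$, and it is at least $2^{\varepsilon/\eta-1}$. This contradicts polynomial boundedness. So we can fix $\eta$ with no $\eta$-slow triple.

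Put $K=2^{1/\eta}$ and $N=2N_0+3$. Suppose that $\alpha,t_1,\dots,t_N$ satisfy the displayed conditions. Only $t_N$ can vanish. Each of the $N-2$ intervals $[t_{i+1},t_i]$, $i\le N-2$, meets $J(\alpha,\eta)$. A component of $J(\alpha,\eta)$ contains none of these intervals, so it meets at most two. Hence $N-2\le2N_0$, a contradiction. $\square$

**Theorem 3.1** *Let $\varphi_\alpha:\mathbb R^d\to[0,1]$ be a definable family, and put $\mu_\alpha(E)=\inf_{y\in E}\varphi_\alpha(y)$. There is an integer $N$ with the following property. For every $\varepsilon>0$ there is $K\ge2$ such that no $\alpha$ and ellipsoids $E_1,\dots,E_N$ satisfy*
$$KE_{i+1}\subset E_i,\qquad\mu_\alpha(E_{i+1})\ge\mu_\alpha(E_i)+\varepsilon\qquad(1\le i<N).\tag{4}$$

*Proof.* We use induction on $d$. For $d=1$, apply Lemma 3.1 to $t\mapsto\mu_\alpha([-t,t])$.

Let $d>1$. Denote by $Z=\mathbb R\mathbf e_d$ the last axis and by $\pi:\mathbb R^d\to\mathbb R^{d-1}$ the projection along $Z$. Taking the matrix of an ellipsoid $E$ as an additional parameter, we obtain the definable families
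$$f_{\alpha,E}(t)=\mu_\alpha(E+[-t,t]\mathbf e_d),\qquad \varphi'_{\alpha,E}(y')=\inf\big(\{1\}\cup\{\varphi_\alpha(y)\mid y\in E,\ \pi y=y'\}\big).$$
Lemma 3.1 gives an integer $N'$ for the first family, and the induction hypothesis gives $N''$ for the second. Put $N=3^{N'+N''}+2$. Given $\varepsilon$, let $K$ be the larger of the two corresponding constants.

Suppose that (4) holds, and renumber the ellipsoids as $E_0,\dots,E_{N-1}$. Write $\mu_i=\mu_\alpha(E_i)$. For $1\le i\le j<N$, put
$$\nu(i,j)=\mu_\alpha\big(E_j+(E_i\cap Z)\big),\qquad\nu'(i,j)=\mu_\alpha\big(E_i\cap(E_j+Z)\big).$$
Since $E_j\subset E_i$ and $2E_i\subset E_{i-1}$,
$$\nu(i,j)\ge\mu_{i-1},\qquad\nu'(i,j)\le\mu_j.\tag{5}$$
Moreover,
$$\nu(a,j)\le\nu(a,b)\le\nu'(i,b)\qquad(1\le a\le j\le b,\ a<i\le b).\tag{6}$$
The first inequality holds because $E_b\subset E_j$. The second follows from
$$E_i\cap(E_b+Z)\subset E_b+(2E_i\cap Z)\subset E_b+(E_a\cap Z).$$

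A *$p$-row* is a list of indices $i_1<\dots<i_p\le j$ along which $\nu(i_s,j)$ increases by at least $\varepsilon$ at each step. A *$q$-column* is a list $i\le j_1<\dots<j_q$ along which $\nu'(i,j_s)$ does the same. We claim that every interval $[a,b]\subset[1,N-1]$ of integers with $b-a\ge3^{p+q}$ contains a $p$-row or a $q$-column. The argument is a recursion of Erdős–Szekeres type [16].

The claim is trivial if $p=1$ or $q=1$. Otherwise, put $c=a+3^{p+q-1}+2$. Both $[a+1,c-1]$ and $[c+2,b]$ have length at least $3^{p+q-1}$, and we use induction on $p+q$.

- Suppose that $\nu(a,b)\ge\mu_c$. The first interval contains a $p$-row or a $(q-1)$-column. By (5), the values of such a column are at most $\mu_{c-1}$. By (6), appending the index $b$ gives a $q$-column.
- Suppose that $\nu(a,b)<\mu_c$. The second interval contains a $q$-column or a $(p-1)$-row. By (5), the values of such a row are at least $\mu_{c+1}$. By (6), placing the index $a$ first gives a $p$-row.

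This proves the claim. Hence there is an $N'$-row or an $N''$-column.

Write $E_i\cap Z=[-t_i,t_i]\mathbf e_d$. Then $t_i\ge Kt_{i+1}$ and $\nu(i,j)=f_{\alpha,E_j}(t_i)$, so an $N'$-row contradicts the choice of $N'$. Likewise, $K\pi E_{j+1}\subset\pi E_j$ and $\nu'(i,j)=\inf_{\pi E_j}\varphi'_{\alpha,E_i}$, so an $N''$-column contradicts the choice of $N''$. $\square$

## 4 The Displacement Inequality

**Theorem 4.1** *For every definable $g:\mathbb R^m\to[0,+\infty]$ there is a constant $\kappa$ with the following property. Let $F$ be any residual function (2) with this $g$, on any Hilbert space $H$. Suppose that $x_0,\dots,x_N\in H$, $\tau_n>0$, and $\varepsilon_n\ge0$ satisfy*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\tau_nF(z)+\varepsilon_n\quad\forall z\in H\tag{7}$$
*for $0\le n<N$. Then*
$$\|x_N-x_0\|^2\le\kappa\sum_{n<N}\big(\tau_nF(x_n)+\varepsilon_n\big).\tag{8}$$
*Consequently, an infinite sequence satisfying (7) converges in norm whenever $\sum_n(\tau_nF(x_n)+\varepsilon_n)<\infty$.*

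We first study sequences sampled at geometrically increasing times. In the next three lemmas, $a_k=4^ka_0$ with $a_0>0$, and finitely many points $u_k\in H$ and numbers $\delta_k\ge0$ satisfy
$$a_kF(u_k)\le\delta_k^2,\tag{9}$$
$$\|u_k-z\|^2\le\|u_j-z\|^2+a_kF(z)+\sum_{j<i\le k}\delta_i^2\qquad(j\le k,\ z\in H).\tag{10}$$
Let $P_k$ be the spectral projection of $S^*S$ for the interval $[0,1/a_k]$. These projections decrease with $k$, and
$$\sqrt{a_k}\|SP_kx\|\le\|x\|,\qquad\|(I-P_k)x\|\le\sqrt{a_k}\|Sx\|,\qquad\|S(I-P_k)x\|\le\|Sx\|.\tag{11}$$
Put $W=\operatorname{ran}\Lambda^*$, so that $\dim W\le m$. For $j\le l$, put
$$\sigma(j,l)=\Big(\sum_{k=j}^l\delta_k^2\Big)^{1/2},\qquad\Delta(j,l)=\operatorname{diam}\{u_j,\dots,u_l\},\qquad D(j,l)=\|(I-P_l)(u_j-u_l)\|.$$

**Lemma 4.1** *For $j\le k\le l$, the following hold.*

(a) $\|u_k-u_{k-1}\|\le2\sigma(k-1,k)$ *if $k\ge1$.*

(b) $\sqrt{a_k}\|S(u_k-u_l)\|\le\delta_k+2^{k-l}\delta_l$.

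(c) *The numbers $\omega_k=\operatorname{dist}(P_k(u_j-u_k),P_kW)$ satisfy $\big(\sum_{k=j}^l\omega_k^2\big)^{1/2}\le12\,\sigma(j,l)$.*

*Proof.* For (a), use (10) for the indices $k-1,k$ with $z=u_{k-1}$. Assertion (b) follows from (9).

For (c), let $h\in\ker\Lambda$. Then $F(u_{i-1}+h)\le2F(u_{i-1})+2\|Sh\|^2$. So (10) with $z=u_{i-1}+h$ gives
$$2\langle u_{i-1}-u_i,h\rangle\le8\sigma(i-1,i)^2+2a_i\|Sh\|^2.$$
Replacing $h$ by $th$ and optimizing over $t>0$, we obtain
$$\langle u_{i-1}-u_i,h\rangle\le4\sigma(i-1,i)\sqrt{a_i}\|Sh\|.$$
The orthogonal complement of $P_kW$ in $\operatorname{ran}P_k$ is $\operatorname{ran}P_k\cap\ker\Lambda$. Testing with unit vectors of this subspace and using (11) yields
$$\omega_k\le4\sum_{j<i\le k}2^{i-k}\sigma(i-1,i).$$
Young's convolution inequality gives (c), since $8\sqrt2<12$. $\square$

The next lemma is the only step of the proof that uses definability.

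**Lemma 4.2** *There is $\kappa_0\ge1$, depending only on $g$, such that*
$$\Delta(j,l)\le\kappa_0\Big(\max_{j\le k\le l}D(k,l)+\sigma(j,l)\Big).$$

*Proof.* Consider the definable family on $\mathbb R^m\times\mathbb R$ given by
$$\varphi_{c,M}(y,r)=\min\big\{1,\ \inf\{\|\xi\|\mid\xi\in\mathbb R^m,\ g(c+M\xi+y)\le r\}\big\},$$
with parameters $c\in\mathbb R^m$ and $M\in\mathbb R^{m\times m}$. Take $N$ from Theorem 3.1, and let $K$ correspond to $\varepsilon=4^{-N}/2$. Both depend only on $g$.

Put $d_k=\|u_k-u_j\|$ and $R=\max_{j\le k\le l}d_k$, so that $\Delta(j,l)\le2R$. We may assume $R>0$. Replacing $u_k,\delta_k,a_k,S,\Lambda$ by $u_k/R,\ \delta_k/R,\ a_k/R^2,\ RS,\ R\Lambda$ preserves (9), (10), $g$, and $P_k$. So we may assume $R=1$. Put
$$\rho=\max_{j\le k\le l}D(k,l)+\sigma(j,l).$$
This number is positive by Lemma 4.1(a). We must bound it from below in terms of $g$, and we may assume $3\rho K^N\le1$.

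For $j\le k\le l$, write $u_k=u_l+h_k+w_k$ with $h_k=P_l(u_k-u_l)$. By (9), (11), and Lemma 4.1(b),
$$\|w_k\|\le\rho,\qquad\sqrt{a_k}\|Sw_k\|\le2\rho,\qquad a_kg(\Lambda u_k)\le\rho.\tag{12}$$
Choose $c=\Lambda(u_l+h_j)$ and $M=(\Lambda P_l\Lambda^*)^{1/2}$. Then
$$\varphi_{c,M}(y,r)=\min\big\{1,\ \inf\{\|h-h_j\|\mid h\in\operatorname{ran}P_l,\ g(\Lambda(u_l+h)+y)\le r\}\big\}.$$
Write $\mu(E)$ for the infimum of this function over $E$. The ellipsoids
$$\mathcal E_k=\big\{(\Lambda w,r)\mid w\in H,\ \|w\|^2+a_k\|Sw\|^2+(a_kr)^2\le1\big\}$$
decrease with $k$. We claim that
$$\tfrac12d_k-3\sqrt t-2^{k-l}\le\mu(t\mathcal E_k)\le d_k\qquad(3\rho\le t\le1).\tag{13}$$

By (12), the point $(\Lambda w_k,g(\Lambda u_k))$ lies in $t\mathcal E_k$. At this point $h=h_k$ is feasible, which gives the upper bound.

For the lower bound, suppose that $\|w\|^2+a_k\|Sw\|^2+(a_kr)^2\le t^2$. Let $h$ be feasible at $(\Lambda w,r)$. Since $d_k\le1$, it suffices to consider $\|h-h_j\|\le1$, and then $\|h\|\le2$. The point $z=u_l+h+w$ satisfies
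$$\|u_j-z\|\le\|h-h_j\|+\rho+t,\qquad\sqrt{a_kF(z)}\le\rho+2^{k-l+1}+t+\sqrt t.$$
By (10), $\|u_k-z\|\le\|u_j-z\|+\sqrt{a_kF(z)}+\rho$. Therefore
$$d_k\le2\|u_j-z\|+\sqrt{a_kF(z)}+\rho\le2\|h-h_j\|+6\sqrt t+2^{k-l+1},$$
and (13) follows.

For $1\le i\le N$, put $r_i=4^{i-N-1}$, and let $k_i$ be the first index in $[j,l]$ with $d_{k_i}\ge r_i$. Consecutive values of $d_k$ differ by at most $2\rho$, so $d_{k_i}\le r_i+2\rho$. Since $r_N=1/4$ and $d_k$ reaches the value $1$, we also have $l-k_i\ge3/(8\rho)-1$.

The ellipsoids $E_i=3\rho K^{N-i}\mathcal E_{k_i}$ satisfy $KE_{i+1}\subset E_i$. By (13),
$$\mu(E_{i+1})-\mu(E_i)\ge4^{-N}-2\rho-3\sqrt{3\rho K^N}-2^{1-3/(8\rho)}.$$
If $\rho$ were below a positive threshold depending only on $N$ and $K$, the right-hand side would exceed $\varepsilon$. This would contradict Theorem 3.1. $\square$

We now remove the term $D$ by an induction on dimension.

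**Lemma 4.3** *There is $\kappa_1$, depending only on $g$, such that $\Delta(j,l)\le\kappa_1\sigma(j,l)$.*

*Proof.* For $w_1,\dots,w_p\in W$, let $\Gamma_k$ be the Gram matrix of $P_kw_1,\dots,P_kw_p$. These matrices decrease with $k$ in the positive semidefinite order. For $0<c\le1$, call $[j,l]$ *$(p,c)$-stable* if the vectors can be chosen so that
$$\det\Gamma_l\ge c\det\Gamma_j>0.$$
This property passes to subintervals. No interval is $(m+1,c)$-stable. With the empty determinant equal to $1$, every interval is $(0,1)$-stable.

We prove by downward induction on $p$ that $\Delta\le\kappa(p,c)\sigma$ on $(p,c)$-stable intervals, where $\kappa(p,c)$ depends only on $g,p,c$. The case $p=m+1$ is vacuous. Let $p\le m$, assume the assertion for $p+1$, and put $\theta=1/(8m\kappa_0^2)$. Below, $C$ denotes varying constants that depend only on $g$ and $p$.

*Step 1: a partition.* Let $[j,l]$ be $(p,1-\theta)$-stable, with $j<l$, and abbreviate $\sigma=\sigma(j,l)$ and $\Delta=\Delta(j,l)$. After a linear change of the vectors $w_s$, we have $\Gamma_j=I$. Hence
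$$(1-\theta)I\le\Gamma_k\le I\qquad(j\le k\le l).\tag{14}$$
Put $U_k=\operatorname{span}\{P_kw_1,\dots,P_kw_p\}$ and $|x|_k=\operatorname{dist}(P_kx,U_k)$. These seminorms decrease with $k$, and $|x|_k\le\|P_kx\|$.

Define $j=k_0<\dots<k_r=l$ as follows. Let $k_{i+1}$ be the first $k\in(k_i,l]$ such that
$$|w|_k\le\tfrac12|w|_{k_i}\quad\forall w\in W,\tag{15}$$
and let $k_{i+1}=l$ if there is none.

If $k_{i+1}-1>k_i$, then some $w\in W$ violates (15) at $k=k_{i+1}-1$. The Gram determinant of $P_kw_1,\dots,P_kw_p,P_kw$ equals $|w|_k^2\det\Gamma_k$. So $[k_i,k_{i+1}-1]$ is $(p+1,1/8)$-stable. In all cases, the induction hypothesis and Lemma 4.1(a) give
$$b_i:=\|u_{k_i}-u_{k_{i+1}}\|\le C\sigma(k_i,k_{i+1}),\qquad\sum_{i<r}b_i^2\le C\sigma^2.\tag{16}$$

*Step 2: the components orthogonal to $U_{k_i}$.* Put $s_i=|u_j-u_{k_i}|_{k_i}$, so that $s_0=0$. Choose $w\in W$ with $\|P_{k_i}(u_j-u_{k_i}-w)\|=\omega_{k_i}$. For $i\le r-2$, inequality (15) holds at $k=k_{i+1}$. Hence
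$$s_{i+1}\le|w|_{k_{i+1}}+\omega_{k_i}+b_i\le\tfrac12s_i+\tfrac32\omega_{k_i}+b_i.$$
Taking $\ell_2$ norms and using (16) and Lemma 4.1(c), we get
$$\sum_{i<r}s_i^2\le C\sigma^2.\tag{17}$$

*Step 3: an estimate for $D(j,l)$.* The projections $R_i=P_{k_i}-P_{k_{i+1}}$ are mutually orthogonal, and
$$\begin{aligned}(I-P_l)(u_j-u_l)={}&(I-P_j)(u_j-u_l)+\sum_{i<r}R_i(u_{k_{i+1}}-u_l)\\&+\sum_{i<r}R_i(u_{k_i}-u_{k_{i+1}})+\sum_{i<r}R_i(u_j-u_{k_i}).\end{aligned}$$
The first two terms have norm at most $C\sigma$, by (11), Lemma 4.1(b), and $R_i\le I-P_{k_{i+1}}$. So does the third, by (16).

For the fourth term, let $y_i$ be the orthogonal projection of $P_{k_i}(u_j-u_{k_i})$ onto $U_{k_i}$. The remainders have norms $s_i$, so they contribute at most $C\sigma$ by (17). Write $y_i=\sum_s\xi_sP_{k_i}w_s$. Since $\|y_i\|\le\Delta$, (14) gives $\|\xi\|^2\le2\Delta^2$. Therefore
$$\|R_iy_i\|^2=\xi^\top(\Gamma_{k_i}-\Gamma_{k_{i+1}})\xi\le2\Delta^2\operatorname{tr}(\Gamma_{k_i}-\Gamma_{k_{i+1}}).$$
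By (14), the sum over $i$ is at most $2m\theta\Delta^2=\Delta^2/(4\kappa_0^2)$. Thus
$$D(j,l)\le\frac{\Delta(j,l)}{2\kappa_0}+C\sigma(j,l).$$
The same estimate holds on every subinterval $[k,l]$. Lemma 4.2 now gives $\Delta\le\Delta/2+C\sigma$. This proves the assertion for $c=1-\theta$.

*Step 4: arbitrary $c$.* Split a $(p,c)$-stable interval into consecutive blocks. Start a new block whenever $\det\Gamma_k$ falls below $1-\theta$ times its value at the start of the current block. There are at most $1+\ln c/\ln(1-\theta)$ blocks, and each is $(p,1-\theta)$-stable. Apply Step 3 within the blocks and Lemma 4.1(a) between them.

The induction is complete, and we take $\kappa_1=\kappa(0,1)$. $\square$

*Proof of Theorem 4.1.* Denote the sum in (8) by $\Theta$. We may assume that $N\ge1$ and $\Theta<\infty$. Put $t_n=\sum_{i<n}\tau_i$ and $x(t)=x_n$ for $t\in[t_n,t_{n+1})$. Choose $l$ with $a_0:=4^{-l}t_N\le\tau_0$.

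For $0\le k\le l$, let $s_k$ minimize the step function $F(x(\cdot))$ on $I_k=[a_k/4,a_k)$. Put $u_k=x(s_k)$ and
$$\delta_k^2=\frac43\int_{I_k}F(x(t))\,dt+\sum_{n:\ s_{k-1}<t_{n+1}\le s_k}\varepsilon_n,\qquad s_{-1}:=0.$$
Then $u_0=x_0$, (9) holds, and $\sigma(0,l)^2\le\frac43\Theta$. Summing (7) gives (10), because $F\ge0$ and the numbers $\tau_n$ involved add up to at most $a_k$.

By Lemma 4.3, $\|u_l-x_0\|^2\le\frac43\kappa_1^2\Theta$. Summing (7) over the remaining steps with $z=u_l$ gives
$$\|x_N-u_l\|^2\le a_lF(u_l)+\sum_{n<N}\varepsilon_n\le\tfrac43\Theta.$$
So (8) holds with $\kappa=\frac43(\kappa_1+1)^2$. Applying (8) to the tails of an infinite sequence shows that it is a Cauchy sequence. $\square$

## 5 Norm Convergence under Polynomial Boundedness

Inequality (7) is the basic estimate behind many methods. We begin with projections.

**Theorem 5.1** *Let $\Omega_1,\dots,\Omega_r$ be generalized definable convex sets with a common point, let $0<\eta\le1$, and let*
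$$x_{n+1}=x_n+\sum_{i=1}^r\beta_{n,i}(\Pi_{\Omega_i}x_n-x_n),\qquad\beta_{n,i}\ge0,\qquad\sum_i\beta_{n,i}\le2-\eta.$$
*Then $x_n$ converges in norm to a common point in each of the following cases.*

(i) *For some $p$, each index $i$ has $\beta_{n,i}\ge\eta$ at least once in any $p$ consecutive steps.*

(ii) *At each step, $\beta_{n,i}\ge\eta$ for a set $\Omega_i$ farthest from $x_n$.*

(iii) *$x_{n+1}=\Pi_{\Omega_{i_n}}x_n$, where the $i_n$ are independent and identically distributed, and each index has positive probability. Here convergence holds almost surely.*

*Proof.* Put $d_i=\operatorname{dist}(\cdot,\Omega_i)$ and $F=\sum_id_i^2$. This is a residual function by Proposition 2.1(a). The variational inequality for the projection gives
$$\langle x-\Pi_{\Omega_i}x,x-z\rangle\ge d_i(x)^2-d_i(x)d_i(z).$$
With $c_n=\sum_i\beta_{n,i}d_i(x_n)^2$, we also have $\|x_{n+1}-x_n\|^2\le(2-\eta)c_n$. Hence
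$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\eta c_n+2\sum_i\beta_{n,i}d_i(x_n)d_i(z).\tag{18}$$
In particular, (7) holds with $\tau_n=2$ and $\varepsilon_n=2F(x_n)$. By Theorem 4.1, it suffices to show that $\sum_nF(x_n)<\infty$.

Taking a common point as $z$ in (18) gives $\sum_nc_n<\infty$, and so $\sum_n\|x_{n+1}-x_n\|^2<\infty$. In case (i), use
$$d_i(x_n)\le d_i(x_{n'})+\|x_{n'}-x_n\|,$$
where $n\le n'<n+p$ and $\beta_{n',i}\ge\eta$. In case (ii), use $F(x_n)\le rc_n/\eta$. In case (iii), $\sum_nc_n$ has a deterministic bound by (18), and $\mathbb Ec_n\ge p_*\mathbb EF(x_n)$, where $p_*$ is the least of the probabilities. $\square$

Next, let $\Phi=f+h$ and $T$ be as in Proposition 2.2. Let $0\le\theta\le1$, and suppose that
$$1=t_1\le t_2\le\cdots,\qquad t_{n+1}^2-t_n^2\le\theta t_{n+1}.$$
Starting from $x_0=x_1\in\operatorname{dom}\Phi$, define
$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=Ty_n,\qquad\beta_n=\frac{t_n-1}{t_{n+1}}.\tag{19}$$
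The choice $t_n\equiv1$ is the proximal gradient method, with $\theta=0$. The choice $t_n=(n+a-1)/a$, $a>2$, is the accelerated method of [14], with $\theta=2/a$. The original FISTA has $\theta=1$ and $t_n\to\infty$.

**Theorem 5.2** *Let $\Phi$ be a generalized definable convex function that has a minimizer. The sequence (19) converges in norm to a minimizer if one of the following conditions holds.*

(i) $\theta<1$.

(ii) *$t_n\to\infty$, and $\Phi$ is the sum of a continuous convex quadratic function and a generalized polyhedral convex function.*

*Proof.* The energy estimates below adapt those of [1, 9, 14]. The extra term obtained from the quadratic part is in the spirit of [3].

Translate a minimizer to $0$ and work in the subspace $L$, which contains the iterates. By Proposition 2.1(b),
$$F:=2\gamma(\Phi-\Phi(0))=\|S\cdot\|^2+\psi$$
is a residual function. Put $F_n=F(x_n)$, $v_n=x_n-x_{n-1}$, and $z_n=x_{n-1}+t_nv_n$. By (3),
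$$F_{n+1}+\|x_{n+1}-z\|^2\le F(z)+\|y_n-z\|^2.\tag{20}$$
For $t=t_{n+1}$ and $z=(1-1/t)x_n$, we have $t^2F(z)\le(t^2-t)F_n-(t-1)\|Sx_n\|^2$. Multiplying (20) by $t^2$ therefore gives
$$t_{n+1}^2F_{n+1}+\|z_{n+1}\|^2+(1-\theta)t_{n+1}F_n+(t_{n+1}-1)\|Sx_n\|^2\le t_n^2F_n+\|z_n\|^2.\tag{21}$$

We claim that $\sum_nt_{n+1}F_n<\infty$. Under (i), this follows at once from (21).

Under (ii), (21) shows that $z_n$ is bounded and $\sum_nt_{n+1}\|Sx_n\|^2<\infty$. Since $x_n$ is a convex combination of $x_{n-1}$ and $z_n$, it is bounded too. Hence $v_n=(z_n-x_{n-1})/t_n\to0$, and $y_n-x_{n+1}\to0$. The vectors
$$\gamma^{-1}(y_n-x_{n+1})+\nabla f(x_{n+1})-\nabla f(y_n)\in\partial\Phi(x_{n+1})$$
thus tend to $0$. As $Sx_n\to0$, it follows that $\operatorname{dist}(0,\partial\psi(x_n))\to0$. The subdifferential of the polyhedral function $\psi$ takes only finitely many values, and these are closed sets. So for large $n$ we have $0\in\partial\psi(x_n)$, that is, $\psi(x_n)=0$ and $F_n=\|Sx_n\|^2$. The claim follows.

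Taking $z=x_n$ in (20) and multiplying by $t_{n+1}^2$ gives
$$t_{n+1}^2\big(F_{n+1}+\|v_{n+1}\|^2\big)+(2t_n-1)\|v_n\|^2\le t_n^2\big(F_n+\|v_n\|^2\big)+t_{n+1}F_n.$$
Since $t_{n+1}\le t_n+1\le2t_n$, we obtain $\sum_nt_{n+1}\|v_n\|^2<\infty$.

Finally,
$$\|y_n-z\|^2=\|x_n-z\|^2+\beta_n\big(\|x_n-z\|^2-\|x_{n-1}-z\|^2\big)+(\beta_n+\beta_n^2)\|v_n\|^2.$$
Insert this in (20) and use $\beta_nt_n+1\le t_{n+1}$. By induction, (7) holds with
$$\tau_n=t_{n+1},\qquad\varepsilon_0=0,\qquad\varepsilon_n=\beta_n\varepsilon_{n-1}+2\|v_n\|^2.$$
Summing the identity $t_{n+1}\varepsilon_n+\varepsilon_{n-1}=t_n\varepsilon_{n-1}+2t_{n+1}\|v_n\|^2$ shows that $\sum_n\varepsilon_n<\infty$. Theorem 4.1 gives norm convergence. The limit is a minimizer because $F_n\to0$ and $F$ is lower semicontinuous. $\square$

Thus the norm convergence of FISTA established in [5] persists when finitely many linear inequalities and a polyhedral nonsmooth term are added.

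## 6 The Exponential Cone and Solution to Question 1

Up to the sign of the first coordinate, the exponential cone is the closed convex cone
$$Q_{\exp}=\{(w,y,s)\mid y>0,\ s\ge ye^{-w/y}\}\cup\{(w,0,s)\mid w\ge0,\ s\ge0\}.$$
It is known not to admit Hölder error bounds in general [20]. Very rapid decay of this kind also drives the examples of Baillon and Hundal. Here we show that one fixed three-dimensional cone suffices.

Let $H=\ell_2$, with basis $\mathbf e_0,\mathbf e_1,\dots$ and coordinates $x^{(0)},x^{(1)},\dots$. For $k\ge1$, put
$$\alpha_k=e^{-k^2},\qquad\beta_k=e^{-4k^2},\qquad\lambda_k=e^{3k^2+5k}.$$
Define $S\mathbf e_0=\mathbf e_0$ and $S\mathbf e_k=e^{-\lambda_k}\mathbf e_k$. Let
$$w(x)=\sum_{k\ge1}\alpha_kx^{(k)},\qquad y(x)=\sum_{k\ge1}\beta_kx^{(k)},\qquad\Omega=\{x\mid(w(x),y(x),x^{(0)})\in Q_{\exp}\}.$$

**Lemma 6.1** *There are numbers $\vartheta_t$, defined for large integers $t$, with $\sum_t\vartheta_t^2<\infty$ and with the following property. If $x\in\Omega$, $\|x\|\le1$, and $\|Sx\|\le e^{-t}$, then some $z\in\Omega$ satisfies*
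$$\|z-x\|\le\vartheta_t,\qquad\|Sz\|\le3e^{-t}/t.$$

*Proof.* Define $k$ by $\lambda_k<t+\ln t\le\lambda_{k+1}$. Then $k$ is large and $t>\lambda_k/2$. All constants in the $O$-terms are absolute. We construct $z\in\Omega$ with
$$z^{(1)}=\dots=z^{(k)}=0,\qquad0\le z^{(0)}\le e^{-t}/t,\qquad\|z\|\le2.$$
Then $\|Sz\|\le e^{-t}/t+2e^{-\lambda_{k+1}}\le3e^{-t}/t$. Since $0\le x^{(0)}\le e^{-t}$, the change in the zeroth coordinate is negligible in the estimates of $\|z-x\|$.

*Case 1: $t\le\lambda_k+k^3$.* The coordinates $1,\dots,k-1$ of $x$ have joint norm at most $e^{\lambda_{k-1}-t}\le e^{-t/2}=o(\beta_{k+2})$. Hence
$$w(x)=\alpha_kx^{(k)}+\alpha_{k+1}x^{(k+1)}+O(\alpha_{k+2}),\qquad y(x)=\beta_kx^{(k)}+O(\beta_{k+1}).$$
Since $e^u\ge1+u$, every $(w,y,s)\in Q_{\exp}$ satisfies $(1+\tau)y\le w+e^\tau s$ for all $\tau$. Taking $\tau=t/2$, we get
$$0\le\tfrac t2\,y(x)\le w(x)+e^{-t/2}.$$
So $y(x)=O(\alpha_k/\lambda_k)=O(\beta_ke^{-5k})$, and therefore $x^{(k)}=O(e^{-5k})$. The inequality $w(x)\ge-e^{-t/2}$ then gives $x^{(k+1)}\ge-O(e^{-2k})$.

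Put $z^{(k+1)}=x^{(k+1)}+2e^{-k}\ge e^{-k}$, and $z^{(i)}=x^{(i)}$ for $i>k+1$. Then
$$w(z)=\alpha_{k+1}z^{(k+1)}\big(1+O(e^{-k})\big),\qquad y(z)=\beta_{k+1}z^{(k+1)}\big(1+O(e^{-k})\big).$$
As $\alpha_{k+1}/\beta_{k+1}=e^{k+3}\lambda_k$, we have $w(z)/y(z)\ge2t$. Choose $z^{(0)}=y(z)e^{-w(z)/y(z)}\le e^{-2t}$. Then $z\in\Omega$ and $\|z-x\|=O(e^{-k})$. For each $k$, this case covers $O(k^3)$ integers $t$.

*Case 2: $t>\lambda_k+k^3$.* The coordinates $1,\dots,k$ of $x$ have joint norm at most $e^{-k^3}$. So $0\le y(x)\le2\beta_{k+1}$. Set these coordinates to zero, and add $c\,\mathbf e_{k+1}+c'\mathbf e_{k+2}$ so that
$$y(z)=y(x),\qquad w(z)=w(x)+2\beta_{k+1}\ln t.$$
Since $\ln t=O(k^2)$, these conditions form a linear system
$$\beta_{k+1}c+\beta_{k+2}c'=O(e^{-k^3}),\qquad\alpha_{k+1}c+\alpha_{k+2}c'=O(k^2\beta_{k+1}).$$
Its determinant is $(1-o(1))\beta_{k+1}\alpha_{k+2}$. Hence
$$|c|+|c'|=O(k^2\beta_{k+1}/\alpha_{k+2})=O(e^{-3k^2}).$$
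Put $z^{(0)}=x^{(0)}/t$. If $y(x)>0$, the quantity $ye^{-w/y}$ has been multiplied by at most $1/t$. If $y(x)=0$, then $w(z)\ge w(x)\ge0$. In both situations $z\in\Omega$ and $\|z-x\|=O(e^{-3k^2})$. For each $k$, this case covers at most $\lambda_{k+1}$ integers $t$.

It remains to observe that $\sum_k\big(k^3e^{-2k}+\lambda_{k+1}e^{-6k^2}\big)<\infty$. $\square$

**Theorem 6.1** *For some $x_0\in\Omega$, the projected gradient iterates*
$$x_{n+1}=\Pi_\Omega(x_n-S^2x_n)$$
*converge weakly to $0$ but not in norm. Consequently, alternating projections between $\Omega\times\{0\}$ and a suitable closed subspace of $H\times H$ need not converge in norm.*

*Proof.* Let $x_0\in\Omega$ be any unit vector. By (3),
$$\|x_{n+1}-z\|^2+\|Sx_{n+1}\|^2\le\|x_n-z\|^2+\|Sz\|^2\quad\forall z\in\Omega.\tag{22}$$
The choices $z=x_n$ and $z=0$ show that $\|Sx_n\|$ is nonincreasing, $\|x_n\|\le1$, and $n\|Sx_n\|^2\le1$. Since $S$ is injective, $x_n$ tends weakly to $0$.

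Put $n_t=\lceil e^{2t}\rceil$. Apply Lemma 6.1 to $x_{n_t}$ and sum (22) with the resulting $z$:
$$\sum_{n_t<n\le n_{t+1}}\|Sx_n\|^2\le\vartheta_t^2+9n_{t+1}e^{-2t}/t^2.$$
The right-hand side is summable in $t$. So there is $N$, independent of $x_0$, with $\sum_{n>N}\|Sx_n\|^2\le1/8$.

The vectors $\mathbf e_k+\beta_ke^{-\alpha_k/\beta_k}\mathbf e_0$ lie in $\Omega$, and their images under $S$ tend to $0$. Normalizing one of them, we obtain $x_0$ with $(N+1)\|Sx_0\|^2\le1/8$. For this starting point, $\sum_{n\ge0}\|Sx_n\|^2\le1/4$.

As $\Omega$ is a closed convex cone containing $x_n$,
$$\|x_{n+1}\|^2=\|x_n-S^2x_n\|^2-\operatorname{dist}(x_n-S^2x_n,\Omega)^2\ge\|x_n\|^2-2\|Sx_n\|^2.$$
Hence $\|x_n\|^2\ge1/2$ for all $n$.

For the last assertion, let $V$ be the range of the isometry $h\mapsto((I-S^2)^{1/2}h,Sh)$. The first component of $\Pi_V(x,0)$ is $x-S^2x$. Thus $\Pi_{\Omega\times\{0\}}\Pi_V(x_n,0)=(x_{n+1},0)$. $\square$

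We can now answer Question 1.

**Theorem 6.2** *For an o-minimal structure $\mathcal S$, the following are equivalent.*

(a) *$\mathcal S$ is polynomially bounded.*

(b) *The conclusion of Theorem 4.1 holds for every definable $g\ge0$.*

(c) *In every Hilbert space, alternating projections between two intersecting generalized definable convex sets converge in norm from every starting point.*

(d) *In every Hilbert space, the proximal gradient iterates $x_{n+1}=Tx_n$ converge in norm whenever $\Phi$ is a generalized definable convex function that has a minimizer.*

*Proof.* Theorem 4.1 shows that (a) implies (b). The proofs in Section 5 use polynomial boundedness only through Theorem 4.1, so (b) implies (c) and (d). If (a) fails, then $Q_{\exp}$ is definable by Theorem 2.1(b), and Theorem 6.1 shows that both (c) and (d) fail. $\square$

## 7 Differential Stability and Solution to Question 2

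We return to the parametric problem of Section 2. Assume that $\varphi$ and $\operatorname{gph}G$ are generalized definable convex and that $\partial\varphi(\bar x,\bar y)\ne\emptyset$. For $x^*\in X$, put
$$\Omega_1=\partial\varphi(\bar x,\bar y),\qquad\Omega_2=(x^*,0)-N((\bar x,\bar y);\operatorname{gph}G).$$
Starting from any $p_0\in\Omega_1$, let
$$q_n=\Pi_{\Omega_2}p_n,\qquad p_{n+1}=\Pi_{\Omega_1}q_n,\qquad d_n=\|p_n-q_n\|.$$

**Theorem 7.1** *One has*
$$x^*\in B\iff d_n\to0,\qquad\qquad x^*\in A_0\iff\sum_nd_n^2<\infty.$$
*In the latter case, $p_n$ converges in norm to a multiplier, that is, to some $p\in\partial\varphi(\bar x,\bar y)$ with $(x^*,0)-p\in N((\bar x,\bar y);\operatorname{gph}G)$. Moreover,*
$$\|p_n-p\|^2\le\kappa'\sum_{k\ge n}d_k^2,$$
*where $\kappa'$ does not depend on $n$ or $p_0$.*

*Proof.* By definition, $x^*\in B$ means that the distance between $\Omega_1$ and $\Omega_2$ is zero, and $x^*\in A_0$ means that these sets intersect. Apply (3) with $f=\frac12\operatorname{dist}(\cdot,\Omega_2)^2$, $h=\delta(\cdot;\Omega_1)$, and $\gamma=1$:
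$$\|p_{n+1}-z\|^2+d_{n+1}^2\le\|p_n-z\|^2+\operatorname{dist}(z,\Omega_2)^2\quad\forall z\in\Omega_1.$$
Taking $z=p_n$ shows that $d_n$ is nonincreasing. Summing with $z$ fixed shows that its limit is the distance between the sets, and that $\sum_nd_n^2<\infty$ if they intersect. These facts are classical and hold for all closed convex sets.

Conversely, suppose that $\sum_nd_n^2<\infty$. By Proposition 2.1(a),(c), the function $F=\operatorname{dist}(\cdot,\Omega_1)^2+\operatorname{dist}(\cdot,\Omega_2)^2$ is a residual function. We have $F(p_n)=d_n^2$ and $F(q_n)\le d_n^2$. Inequality (18) was derived without using a common point, so it applies to the sequence $p_0,q_0,p_1,q_1,\dots$. Theorem 4.1 gives norm convergence and the stated estimate. The limit belongs to both sets, so $x^*\in A_0$. $\square$

For generalized polyhedral data, Theorems 2.2 and 7.1 show that $x^*$ is a subgradient of $\mu$ at $\bar x$ exactly when the gaps $d_n$ tend to zero. It comes from a multiplier exactly when they are square summable.

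## 8 Conclusions

We studied convex problems in Hilbert spaces that combine arbitrary continuous linear equations, a quadratic term, and finite-dimensional definable data. For these problems, polynomial boundedness of the structure is necessary and sufficient for projection and proximal gradient methods to converge in norm without regularity. Sufficiency follows from the displacement inequality (8), which also applies to accelerated methods and distinguishes the sets $A_0$ and $B$ of [24]. Necessity follows from an example with a single exponential cone constraint.

Two problems are not settled here. The first is whether Theorem 5.2 holds with $\theta=1$ for all semialgebraic data. The second is whether our results extend to second-order cone constraints involving operators of infinite rank.
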